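\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{dem}[1][Proof]{\noindent{\itshape #1.} }{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lev}{\mathcal{L}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Lipschitz modulus of linear and convex systems\\ from a single separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of Beer, C\'{a}novas, L\'{o}pez
and Parra for the Lipschitz modulus of the feasible set of a linear inequality
system whose set of coefficient vectors is perturbed in the Hausdorff metric.
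The original proof transfers, by means of an indexation, an earlier formula for
systems with a fixed index set. The present one needs neither the indexation nor
that formula. One separation produces a suitable Slater point, and moving
towards this point gives the upper estimate. One translation of the coefficient
set gives the lower estimate. The boundedness hypothesis of the original theorem
is never used, so it can be dropped. The same argument applies to a convex
inequality, where it sharpens the estimate of those authors without any appeal
to the stability of subdifferentials.

\medskip
\noindent\textbf{Keywords.} Lipschitz modulus $\cdot$ Aubin property $\cdot$
Semi-infinite systems $\cdot$ Hausdorff metric $\cdot$ Slater point

\noindent\textbf{Mathematics Subject Classification:} 90C31, 49J53, 90C34, 90C25.
\end{abstract}

\section{Introduction}

This paper is concerned with the \emph{linear inequality systems}
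\begin{equation}
\{a'x\leq b,\ (a,b)\in U\},\qquad U\in CL(\R^{n+1}), \label{eq_system}
\end{equation}
in the unknown $x\in\R^n$. Here $a'x$ is the inner product, and the parameter
$U$ runs over the family $CL(\R^{n+1})$ of nonempty closed subsets of
$\R^{n+1}$, finite or not. The \emph{feasible set mapping}
$\F:CL(\R^{n+1})\rightrightarrows\R^n$ is
\[
\F(U):=\{x\in\R^n: a'x\leq b\text{ for all }(a,b)\in U\},
\]
and changes in $U$ are measured by the Hausdorff distance.

The main theorem of Beer, C\'{a}novas, L\'{o}pez and Parra
\cite[Theorem 3.2]{BCLP} computes the \emph{Lipschitz modulus} of $\F$ at
$(U_0,x_0)\in\gph\F$. In the notation of Section 2, it states that, if
$\{a:(a,b)\in U_0\}$ is bounded, then
\begin{equation}
\lip\F(U_0,x_0)=\frac{\|x_0\|+1}{d_*(0_n,C_{U_0})}, \label{eq_main}
\end{equation}
where
\begin{equation}
C_{U_0}:=\{u\in\R^n:(u,u'x_0)\in\cl\conv U_0\}. \label{eq_C}
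\end{equation}
Our objective is to derive (\ref{eq_main}) directly from the definition of the
modulus and the separation theorem. The proof works for every $U_0$, with no
boundedness assumption, and covers the values $0$ and $+\infty$.

The closest antecedents are \cite{BCLP} and the paper \cite{CGP08} of
C\'{a}novas, G\'{o}mez-Senent and Parra. The proof in \cite{BCLP} refines a
technique from \cite{CHLP18}. It composes metric projections to index two
coefficient sets simultaneously, and deduces that the modulus of $\F$ equals the
one for systems with a fixed index set under the Chebyshev distance. The value of
the latter is then quoted from \cite[Theorem 1]{CGP08}. Related moduli for a
fixed index set are computed in \cite{CGHP20}.

For right-hand side perturbations the corresponding formula, which lacks the
factor $\|x_0\|+1$, is found in \cite{CDLP05,CLMP09}. In that setting the
boundedness assumption was already removed, for reflexive spaces, in
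\cite[Theorem 10]{CLMP12}. That proof obtains the lower estimate from
coderivatives and an extended Farkas lemma. It obtains the upper one from the
metric regularity form of the modulus, an extended Ascoli formula for the
distance to each perturbed feasible set, and a subsequence argument. Ioffe
\cite{Ioffe12} treats convex systems, including their linear perturbations,
through the regularity theory of convex multifunctions; see also \cite{IS09}.

None of this machinery is used below. The simplification comes from applying
duality only once, to the nominal system. It yields a point $z$ satisfying one
strict inequality. A strict inequality survives small perturbations, so the same
$z$ serves for all nearby systems, and no limit of dual vectors has to be taken.
The individual ingredients are classical, and we prove them in place.
Lemma \ref{lem_segment} is Robinson's error bound \cite{Rob75}.
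Lemma \ref{lem_sep} is a form of the duality between the steepest descent rate of
a convex function and its shortest subgradient. The supremum function and the
perturbation direction responsible for the factor $\|x_0\|+1$ are standard in
this literature, and the role of constant perturbations is stressed in
\cite{CLMP12,Ioffe12}. Our contribution is to show that these ingredients alone
prove (\ref{eq_main}).

The paper is organized as follows. Section 2 fixes the notation and proves two
elementary estimates. Section 3 proves (\ref{eq_main}). Section 4 applies the
method to convex inequalities and recovers \cite[Theorem 4.1]{BCLP} in a sharper
form.

\section{Preliminaries and first results}

Let $\|\cdot\|$ be any norm on $\R^n$. We write
$\|a\|_*:=\max_{\|x\|\leq1}a'x$ for its dual norm, and $d$ and $d_*$ for the
respective distances. Closure, convex hull and graph are denoted by $\cl$,
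$\conv$ and $\gph$. The distance to the empty set is $+\infty$, and we agree that
$1/0=+\infty$ and $1/(+\infty)=0$. As in \cite{BCLP}, the space $\R^{n+1}$ carries
the norm $\|(a,b)\|:=\max\{\|a\|_*,|b|\}$, and $CL(\R^{n+1})$ carries the extended
Hausdorff distance
\[
d_H(U,V):=\max\Big\{\sup_{s\in U}\inf_{t\in V}\|s-t\|,\
\sup_{t\in V}\inf_{s\in U}\|s-t\|\Big\}.
\]

Let $(Y,d_Y)$ be an extended pseudo-metric space. A mapping
$\mathcal{M}:Y\rightrightarrows\R^n$ has the \emph{Aubin property} at
$(y_0,x_0)\in\gph\mathcal{M}$, with constant $\kappa\geq0$, if there is $\delta>0$
such that
\begin{equation}
d(x_1,\mathcal{M}(y_2))\leq\kappa\,d_Y(y_1,y_2) \label{eq_Aubin}
\end{equation}
whenever $d_Y(y_i,y_0)\leq\delta$ for $i=1,2$, $x_1\in\mathcal{M}(y_1)$ and
$\|x_1-x_0\|\leq\delta$. The \emph{Lipschitz modulus} $\lip\mathcal{M}(y_0,x_0)$
is the infimum of these constants, and is $+\infty$ if there are none.

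The proof of (\ref{eq_main}) takes only two textbook facts for granted.
\begin{itemize}
\item[(S)] If $D$ and $Q$ are disjoint nonempty convex subsets of $\R^{n+1}$,
with $D$ closed and $Q$ compact, then $\sup_D\ell<\min_Q\ell$ for some linear
functional $\ell$ (see \cite[Section 11]{Rock}).
\item[(N)] For each $x\in\R^n$ there is $w\in\R^n$ with $\|w\|_*=1$ and
$w'x=\|x\|$.
\end{itemize}

\subsection{The supremum function}

For $U\in CL(\R^{n+1})$ consider the convex function
\[
g_U(x):=\sup_{(a,b)\in U}(a'x-b)\in\R\cup\{+\infty\}.
\]
Then $\F(U)=\{x:g_U(x)\leq0\}$, and the supremum does not change if $U$ is
replaced by $\cl\conv U$. For all $U,V\in CL(\R^{n+1})$ and $x\in\R^n$ we have
\begin{equation}
g_V(x)\leq g_U(x)+(\|x\|+1)\,d_H(U,V). \label{eq_g}
\end{equation}
Indeed, $a'x-b\leq g_U(x)+(\|x\|+1)\|(a,b)-s\|$ for every $(a,b)\in V$ and
$s\in U$. Take the infimum over $s$ and then the supremum over $(a,b)$.

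\subsection{On moving towards a Slater point}

The next lemma says how far one has to move towards a Slater point $z$ in order
to become feasible.

\begin{lem}\label{lem_segment}
\emph{(Robinson \cite{Rob75})} Let $g:\R^n\to\R\cup\{+\infty\}$ be convex, and let
$p\geq0$ and $r>0$ be real numbers. If $x,z\in\R^n$ satisfy
\[
g(x)\leq p\qquad\text{and}\qquad g(z)+r\|z-x\|<0,
\]
then $d(x,\{y:g(y)\leq0\})\leq p/r$.
\end{lem}

\begin{dem}
Put $q:=-g(z)>r\|z-x\|$ and $y:=(qx+pz)/(p+q)$. By convexity $g(y)\leq0$, and
$\|y-x\|=p\|z-x\|/(p+q)\leq p/r$.
\end{dem}

\section{Lipschitz modulus of $\F$ under Hausdorff perturbations}

The following lemma is the key step. It supplies the point $z$ required in
Lemma \ref{lem_segment}.

\begin{lem}\label{lem_sep}
Let $(U_0,x_0)\in\gph\F$ and $0<r<d_*(0_n,C_{U_0})$. Then there is $z\in\R^n$ with
\[
g_{U_0}(z)+r\|z-x_0\|<0.
\]
\end{lem}

\begin{dem}
The set $D:=\{(a,a'x_0-b):(a,b)\in\cl\conv U_0\}$ is closed and convex, being the
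image of $\cl\conv U_0$ under an invertible linear map. Since $(u,0)\in D$ means
that $u\in C_{U_0}$, the set $D$ is disjoint from $Q:=\{(u,0):\|u\|_*\leq r\}$. By
(S) and (N), there is $(v,\lambda)\in\R^n\times\R$ with
\[
\sup_{(a,b)\in U_0}\big(a'v+\lambda(a'x_0-b)\big)
<\min_{\|u\|_*\leq r}u'v=-r\|v\|.
\]
As $a'x_0-b\leq0$ on $U_0$, this inequality persists when $\lambda$ is increased,
so we may assume $\lambda>0$. Divide by $\lambda$ and take $z:=x_0+v/\lambda$.
\end{dem}

\begin{theo}\label{th_main}
For every $(U_0,x_0)\in\gph\F$, with $C_{U_0}$ as in (\ref{eq_C}),
\[
\lip\F(U_0,x_0)=\frac{\|x_0\|+1}{d_*(0_n,C_{U_0})}.
\]
\end{theo}

\begin{dem}
We first prove `$\leq$', for which we may assume $d_*(0_n,C_{U_0})>0$. Take $r$
and $z$ as in Lemma \ref{lem_sep}, and any $\delta>0$ so small that
\[
g_{U_0}(z)+r\|z-x_0\|+(\|z\|+1+r)\,\delta<0.
\]
Let $d_H(U_i,U_0)\leq\delta$ for $i=1,2$, and let $x_1\in\F(U_1)$ with
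$\|x_1-x_0\|\leq\delta$. Applying (\ref{eq_g}) at $x_1$ and at $z$, we get
\[
g_{U_2}(x_1)\leq(\|x_0\|+\delta+1)\,d_H(U_1,U_2)
\qquad\text{and}\qquad g_{U_2}(z)+r\|z-x_1\|<0.
\]
Hence, by Lemma \ref{lem_segment},
\[
d(x_1,\F(U_2))\leq\frac{\|x_0\|+\delta+1}{r}\,d_H(U_1,U_2).
\]
Thus $\lip\F(U_0,x_0)\leq(\|x_0\|+\delta+1)/r$. Let $\delta\downarrow0$ and then
$r\uparrow d_*(0_n,C_{U_0})$.

To prove `$\geq$', let $\kappa$ be an Aubin constant of $\F$ at $(U_0,x_0)$ and let
$u\in C_{U_0}$; if either does not exist, there is nothing to prove. By (N),
choose $w$ with $\|w\|_*=1$ and $w'x_0=\|x_0\|$. For $\varepsilon>0$ put
\[
V_\varepsilon:=U_0+\varepsilon(w,-1),
\]
so that $d_H(U_0,V_\varepsilon)\leq\varepsilon$ and
$(u+\varepsilon w,\,u'x_0-\varepsilon)\in\cl\conv V_\varepsilon$. Every
$y\in\F(V_\varepsilon)$ therefore satisfies
$(u+\varepsilon w)'y\leq u'x_0-\varepsilon$, whence
\[
\varepsilon(\|x_0\|+1)\leq(u+\varepsilon w)'(x_0-y)
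\leq(\|u\|_*+\varepsilon)\,\|x_0-y\|.
\]
For small $\varepsilon$, this and (\ref{eq_Aubin}) give
\[
\frac{\varepsilon(\|x_0\|+1)}{\|u\|_*+\varepsilon}
\leq d(x_0,\F(V_\varepsilon))\leq\kappa\varepsilon.
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
$\kappa\geq(\|x_0\|+1)/\|u\|_*$. Take the supremum over $u$ and the infimum over
$\kappa$.
\end{dem}

The familiar characterization of the Aubin property by the \emph{strong Slater
condition}, namely $g_{U_0}(z)<0$ for some $z$, was not needed above. It now comes
out as a consequence (compare \cite[Remark 3.1 and Corollary 3.1]{BCLP}).

\begin{cor}
For $(U_0,x_0)\in\gph\F$, the following are equivalent:

$(i)$ $\F$ has the Aubin property at $(U_0,x_0)$;

$(ii)$ $0_n\notin C_{U_0}$;

$(iii)$ $U_0$ satisfies the strong Slater condition.
\end{cor}

\begin{dem}
Since $C_{U_0}$ is closed, $(ii)$ says that $d_*(0_n,C_{U_0})>0$. This is
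equivalent to $(i)$ by Theorem \ref{th_main}, and implies $(iii)$ by
Lemma \ref{lem_sep}. If $(ii)$ fails, then $(0_n,0)\in\cl\conv U_0$, so
$g_{U_0}\geq0$ everywhere and $(iii)$ fails.
\end{dem}

\begin{rem}\upshape
The argument also proves the result of \cite{CGP08} on which \cite{BCLP} rests,
again without boundedness. Let the parameters be families
$\sigma=(a_t,b_t)_{t\in T}$ with a fixed index set $T$, under the distance
$\sup_{t\in T}\|\sigma_1(t)-\sigma_2(t)\|$. Inequality (\ref{eq_g}) holds for this
distance and the functions $g_\sigma(x):=\sup_{t\in T}(a_t'x-b_t)$. Apply
Lemma \ref{lem_sep} to the closure $U_0$ of the range of the nominal family
$\sigma_0$, and replace $V_\varepsilon$ by the family
$t\mapsto\sigma_0(t)+\varepsilon(w,-1)$. The rest is unchanged.
\end{rem}

\begin{rem}\upshape
Theorem \ref{th_main} remains true, with the same proof, in any real normed space
$X\neq\{0\}$, for coefficient sets in $X^*\times\R$ and with $\cl\conv$ understood
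in the weak$^*$ topology. Indeed, $D$ is then weak$^*$ closed and $Q$ is weak$^*$
compact by the Banach--Alaoglu theorem. The Hahn--Banach theorem provides both the
separating pair $(v,\lambda)\in X\times\R$ and (N).
\end{rem}

\section{Application to convex inequalities}

Let $\Gamma$ be the set of convex functions $f:\R^n\to\R$, and define
$\Lev:\Gamma\rightrightarrows\R^n$ by $\Lev(f):=\{x:f(x)\leq0\}$. The norm of
$\R^n$ is still arbitrary. Fix $(f_0,x_0)\in\gph\Lev$ and a neighborhood $K$ of
$x_0$, and give $\Gamma$ the extended pseudo-distance
\[
d_K(f_1,f_2):=\sup_{x\in K}|f_1(x)-f_2(x)|.
\]
Following \cite{BCLP}, we linearize $f_0$ by means of its subdifferential
$\partial f_0$:
\[
U_0:=\cl\{(a,\,a'z-f_0(z)):z\in K,\ a\in\partial f_0(z)\}.
\]
The perturbed functions will not need to be linearized. We begin by identifying
$g_{U_0}$ and $C_{U_0}$.

\begin{lem}\label{lem_lin}
We have $g_{U_0}\leq f_0$, with equality on $K$; in particular $x_0\in\F(U_0)$.
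Moreover, $C_{U_0}=\partial f_0(x_0)$ if $f_0(x_0)=0$, and $C_{U_0}=\emptyset$ if
$f_0(x_0)<0$.
\end{lem}

\begin{dem}
For $a\in\partial f_0(z)$ we have $a'x-(a'z-f_0(z))\leq f_0(x)$, with equality when
$x=z$. This proves the first claim, because a finite convex function has a
subgradient at every point \cite[Theorem 23.4]{Rock}. If $u\in C_{U_0}$, then
\begin{equation}
u'(x-x_0)\leq g_{U_0}(x)\leq f_0(x)\quad\text{for all }x\in\R^n. \label{eq_sub}
\end{equation}
Taking $x=x_0$ gives $f_0(x_0)=0$, and then (\ref{eq_sub}) says that
$u\in\partial f_0(x_0)$. Conversely, these two conditions give $(u,u'x_0)\in U_0$.
\end{dem}

The next theorem is the counterpart, for the pseudo-distance $d_K$, of the
formulas for right-hand side perturbations in \cite{CLMP12,Ioffe12}.

\begin{theo}\label{th_convex}
With respect to $d_K$,
\[
\lip\Lev(f_0,x_0)=\frac{1}{d_*(0_n,C_{U_0})}.
\]
\end{theo}

\begin{dem}
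Let $0<r<d_*(0_n,C_{U_0})$. The convex function $g_{U_0}+r\|\cdot-x_0\|$ is
nonpositive at $x_0$ and, by Lemma \ref{lem_sep}, negative at some $z$. It is
therefore negative at $x_0+t(z-x_0)$ for all $0<t\leq1$, so we may assume
$z\in K$. By Lemma \ref{lem_lin}, $f_0(z)+r\|z-x_0\|<0$. If $x_1\in\Lev(f_1)$, and
if $\|x_1-x_0\|$ and $d_K(f_i,f_0)$, $i=1,2$, are small enough, then $x_1\in K$ and
\[
f_2(x_1)\leq d_K(f_1,f_2),\qquad f_2(z)+r\|z-x_1\|<0.
\]
Lemma \ref{lem_segment} gives $d(x_1,\Lev(f_2))\leq d_K(f_1,f_2)/r$. Letting
$r\uparrow d_*(0_n,C_{U_0})$ proves `$\leq$'.

Now let $u\in C_{U_0}$ and $\varepsilon>0$. By (\ref{eq_sub}), every
$y\in\Lev(f_0+\varepsilon)$ satisfies
$\varepsilon\leq u'(x_0-y)\leq\|u\|_*\|x_0-y\|$. Hence
$d(x_0,\Lev(f_0+\varepsilon))\geq\varepsilon/\|u\|_*$, while
$d_K(f_0,f_0+\varepsilon)=\varepsilon$. This proves `$\geq$'.
\end{dem}

\begin{rem}\upshape\label{rem_compare}
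In \cite[Theorem 4.1]{BCLP} the norm is Euclidean, with closed unit ball
$\mathbb{B}$. The function $f_0$ is linearized over
$E_0:=\Lev(f_0)+\alpha_0\mathbb{B}$, and perturbations are measured on
$E:=E_0+\alpha\mathbb{B}$, where $\alpha_0,\alpha>0$. Write
$E_\delta:=E_0+\sqrt{\delta}\,\mathbb{B}$ and $\rho:=\sup_{x\in E}(1+\|x\|)$. For
$\kappa>(\|x_0\|+1)/d(0_n,C_{U_0})$ and all small $\delta>0$, that theorem asserts
\begin{equation}
d(x_1,\Lev(f_2))\leq\kappa\Big(\rho\,
d_H\big(\partial f_1(E_\delta),\partial f_2(E_\delta)\big)+d_E(f_1,f_2)\Big)
\label{eq_old}
\end{equation}
whenever $d_E(f_i,f_0)\leq\delta$ for $i=1,2$, $x_1\in\Lev(f_1)$ and
$\|x_1-x_0\|\leq\delta$. Since $d_{E_0}\leq d_E$, this follows from
Theorem \ref{th_convex} with $K=E_0$. In fact the subdifferential term can be
deleted from (\ref{eq_old}), and it suffices that $\kappa>1/d(0_n,C_{U_0})$.
\end{rem}

\subsection{The differentiable case}

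For differentiable $f_0$, \cite[Corollary 4.1]{BCLP} gives (\ref{eq_old}) with
$E_0$ in place of $E_\delta$. By Remark \ref{rem_compare}, this needs no separate
argument. Lemma \ref{lem_lin} and Theorem \ref{th_convex} also give the exact
constant in terms of the gradient.

\begin{cor}
If $f_0(x_0)=0$ and $f_0$ is differentiable at $x_0$, then, with respect to $d_K$
for any neighborhood $K$ of $x_0$,
\[
\lip\Lev(f_0,x_0)=\frac{1}{\|\nabla f_0(x_0)\|_*}.
\]
\end{cor}

\begin{thebibliography}{99}

\bibitem{BCLP} G. Beer, M.J. C\'{a}novas, M.A. L\'{o}pez, J. Parra: Lipschitz
modulus of linear and convex systems with the Hausdorff metric. arXiv:1907.02375
(2019). Published as: Lipschitz modulus of linear and convex inequality systems
with the Hausdorff metric. Math. Program. 189, 75--98 (2021). Statement numbers
refer to the 2019 preprint.

\bibitem{CDLP05} M.J. C\'{a}novas, A.L. Dontchev, M.A. L\'{o}pez, J. Parra: Metric
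regularity of semi-infinite constraint systems. Math. Program. 104, 329--346
(2005).

\bibitem{CGHP20} M.J. C\'{a}novas, M.J. Gisbert, R. Henrion, J. Parra: Lipschitz
lower semicontinuity moduli for linear inequality systems. J. Math. Anal. Appl.
490, 124313 (2020).

\bibitem{CGP08} M.J. C\'{a}novas, F.J. G\'{o}mez-Senent, J. Parra: Regularity
modulus of arbitrarily perturbed linear inequality systems. J. Math. Anal. Appl.
343, 315--327 (2008).

\bibitem{CHLP18} M.J. C\'{a}novas, R. Henrion, M.A. L\'{o}pez, J. Parra: Indexation
strategies and calmness constants for uncertain linear inequality systems. In: The
Mathematics of the Uncertain. Springer, Cham (2018).

\bibitem{CLMP09} M.J. C\'{a}novas, M.A. L\'{o}pez, B.S. Mordukhovich, J. Parra:
Variational analysis in semi-infinite and infinite programming, I: Stability of
linear inequality systems of feasible solutions. SIAM J. Optim. 20, 1504--1526
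(2009).

\bibitem{CLMP12} M.J. C\'{a}novas, M.A. L\'{o}pez, B.S. Mordukhovich, J. Parra:
Quantitative stability of linear infinite inequality systems under block
perturbations with applications to convex systems. TOP 20, 310--327 (2012).
Statement numbers refer to arXiv:1102.2032.

\bibitem{Ioffe12} A.D. Ioffe: On stability of solutions to systems of convex
inequalities. J. Convex Anal. 19, 1017--1032 (2012).

\bibitem{IS09} A.D. Ioffe, Y. Sekiguchi: Regularity estimates for convex
multifunctions. Math. Program. 117, 255--270 (2009).

\bibitem{Rob75} S.M. Robinson: An application of error bounds for convex
programming in a linear space. SIAM J. Control 13, 271--273 (1975).

\bibitem{Rock} R.T. Rockafellar: Convex Analysis. Princeton University Press,
Princeton (1970).

\end{thebibliography}

\end{document}
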